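# Long-Run Throughput of Potential-Based Caching Is Uncomputable Over Lossy Cache Networks With Fixed Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The potential-based algorithm of Chu, Yu, Lui and Lin lets each node of a lossy cache network admit and evict items according to cumulative scores. It settles quickly in simulations. We ask whether its long-run throughput can be computed from a description of the network, and prove that it cannot, even approximately. We assume Poisson requests at constant rates, arbitrary fixed paths, instantaneous delivery, leave-copy-everywhere replication and initially empty caches. For every rational δ in (0, 1/2), it is undecidable whether the fraction of satisfied requests tends to 1 or has upper limit at most δ, given that one of these outcomes has probability at least 1−δ. Three items, caches of size at most two and one very lossy link suffice. On other such networks the fraction oscillates forever with high probability. Both results hold for every value of the algorithm's weighting parameter, and for perfect LFU with mandatory admission. The proof makes a cache network with exactly tuned request rates run a counter machine.**

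***Index Terms*— Cache networks, throughput, adaptive algorithm, LFU, undecidability.**

## I. Introduction

In a network with lossy links, the contents of the caches determine how many requests are satisfied. Chu, Yu, Lui and Lin [1] studied this effect and gave two online algorithms for a weighted combination of throughput and delivery cost. One adapts the gradient method of Ioannidis and Yeh [2] and inherits its approximation guarantee. In the other, each node accumulates a *potential* for every item and favors items of high potential. This second algorithm is evaluated only by simulation, where it stabilizes after about 100 seconds.

It is natural to ask *what throughput this algorithm settles at*. For the baselines of [1], namely LRU, FIFO and random replacement, the answer can in principle be read off a finite Markov chain. Potentials grow without bound, but one might expect this to help. Noise averages out, and an isolated cache that counts requests eventually learns their popularity order [3]. This suggests that a fixed-point or fluid model should predict the limit.

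We show that no method can predict it on all networks. In the model of Section II, our contributions are as follows.

1) We show that lossless cache networks can implement clocks that start and stop according to linear comparisons between them (Lemma 2).

2) We use these clocks to run any counter machine. With probability at least $1-\delta$, all of its infinitely many steps are correct, and the throughput displays its output (Theorem 1).

3) We deduce that no algorithm distinguishes networks in which almost every request is eventually satisfied from networks in which almost none is (Theorem 2). This holds although a known static placement satisfies every request. The throughput may also have no limit (Theorem 3).

4) We obtain the same results for perfect LFU with mandatory admission. For this policy, our three items and our cache size of two are both the smallest possible (Lemma 1).

Section II describes the model and the problem. Section III gives the construction, and Section IV analyzes its throughput. Section V discusses related work and Section VI concludes.

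## II. Model and Problem Description

### A. Model

We use the fixed-routing model of [1]. Node $v$ can cache $C_v\ge0$ items. A *stream* is a Poisson process of requests for one item along a fixed loop-free path, which ends at a server for that item. Streams are independent.

A request travels until it meets a copy of its item, and the data returns along the reverse path. Each link drops packets independently, with a probability that may depend on the direction. A request is *satisfied* if its data reaches the source. Each exchange is instantaneous, and failed requests are not reissued.

Caches start empty, and all potentials $Q_{vi}$ start at zero. For $\alpha\in[0,1]$, the algorithm POT-$\alpha$ of [1, Sec. III-B] has three rules.

*Rule 1:* A request for $i$ that reaches $v$ adds to $Q_{vi}$ the product of $\alpha$ and the round-trip success probability between its source and $v$.

*Rule 2:* Data for $i$ that is generated at $v$ or reaches $v$ adds $(1-\alpha)(\max_u \mathrm{RT}(u)-\mathrm{RT}(v))$ to $Q_{vi}$. Here $u$ ranges over the path, and $\mathrm{RT}(u)$ is the expected total weight of the links used by one data packet sent from $u$ toward the source.

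*Rule 3:* Every cache that receives an item $i$ it lacks considers storing it (leave copy everywhere). It does so if it has a free slot. Otherwise it admits $i$ with probability

$$y_{vi}=\frac{Q_{vi}}{Q_{vi}+\sum_{j\text{ cached at }v}Q_{vj}},\tag{1}$$

and on admission evicts a cached item of least potential.

By *LFU* we mean perfect LFU [4] with mandatory admission. A node counts all requests that have ever reached it, always admits an arriving item, and when full evicts a cached item of least count. In our constructions no lossy link lies between a source and a cache. LFU is then POT-1 with (1) replaced by $y_{vi}=1$.

We call POT-$\alpha$ ($0\le\alpha\le1$) and LFU the *counting policies*.

### B. Problem Formulation

The demand satisfaction ratio $\mathrm{DSR}(t)$ is the fraction of the requests issued in $[0,t]$ that are satisfied. It is the normalized throughput used in [1]. We first record cases in which its limit is computable.

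**Lemma 1:** Let all request rates and loss probabilities be rational. Under LRU, FIFO or random replacement, $\mathrm{DSR}(t)$ converges almost surely, and the distribution of its limit is computable. The same holds under LFU if there are at most two items, or if all caches have size at most one.

*Proof:* In the two LFU cases there is never a choice of item to evict, so the counts are irrelevant. Thus in every case the ordered cache contents and the outcome of the latest request form a finite Markov chain with rational transition probabilities. The chain enters a closed class, where the ergodic theorem applies. The entrance probabilities and the stationary distributions solve rational linear systems. □

Call a network *simple* if:

- it has three items $a,b,c$, caches of size at most two, unit link weights and rational request rates;
- just one link is lossy, in one direction, with rational loss probability less than one;
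- some static placement satisfies every request.

For a fixed policy and a rational $\delta\in(0,1/2)$, problem **PREDICT**$(\delta)$ is as follows. Given a simple network that is promised to satisfy one of

$$\Pr\Big[\lim_{t\to\infty}\mathrm{DSR}(t)=1\Big]\ge1-\delta,\tag{2a}$$

$$\Pr\Big[\limsup_{t\to\infty}\mathrm{DSR}(t)\le\delta\Big]\ge1-\delta,\tag{2b}$$

decide which one holds.

We reduce from counter programs. A *counter program* consists of an initial vector $m(0)\in\{0,1\}^d$ and a map $\Delta:\{0,1\}^d\to\{-1,0,1\}^d$ such that $\Delta_j(z)\ge0$ whenever $z_j=0$. It evolves by

$$m(n+1)=m(n)+\Delta(z(n)),\qquad z_j(n)=\mathbf 1[m_j(n)>0].\tag{3}$$

Its *output* at step $n$ is $z_1(n)$.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $m(n),\ z(n)$ | Counter values and their zero pattern |
| $T$ | Time at which the computation starts |
| $\varepsilon$ | Tolerance on the speed of a running clock |
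| $\kappa$ | Scale of the streams that read the clocks |
| $\Lambda,\ \eta$ | Rate and survival probability of the main stream |
| $t_n,\ h_n$ | Start time and amplitude of round $n$ |

## III. Solution

Two kinds of randomness must be controlled. First, Rule 3 keeps admitting items of low potential, so we cannot prescribe exactly how often a cache misses. However, all streams for one item that enter at the same cache see the same periods of absence. We therefore use the *total time of absence* as a variable that several nodes can read.

Second, Poisson noise makes each reading wrong by about $\sqrt t$. We store counters in the exponents of variables that grow faster than this noise, so that the relative errors are summable.

### A. Guarded Clocks

Fix $\varepsilon\in(0,1)$ and a time $T$. A *clock* is a nondecreasing 1-Lipschitz function $X(t)$ whose initial value is a prescribed rational multiple of $T$. Each clock has a color, $a$ or $b$. A *test* is an expression

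$$L(t)=\sum_{X\text{ of color }a}\sigma_XX(t)-\sum_{X\text{ of color }b}\sigma_XX(t)+\gamma t+\beta T,\tag{4}$$

with rational coefficients and all $\sigma_X\ge0$.

A *literal* is an inequality $L>0$ or $L<0$. Since both are available, the negative of a test may also be used. A *term* is a nonempty conjunction of literals on distinct tests, and a *guard* is a finite list of terms.

A literal is *firmly true* at time $u$ if it holds with margin at least $u^{0.55}$. It is *firmly false* if the opposite literal is firmly true. On an interval, a guard is

- *on* if some term has all its literals firmly true throughout;
- *off* if every term has a literal that is firmly false throughout.

A clock $X$ *obeys* a guard from time $T$ if, for all $T\le s\le t$,

$$\text{on during }[s,t]\ \Longrightarrow\ X(t)-X(s)\ge t-s-\varepsilon t,\tag{5a}$$

$$\text{off during }[s,t]\ \Longrightarrow\ X(t)-X(s)\le t^{0.55}.\tag{5b}$$

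A *clock system* specifies finitely many clocks, with their colors, initial values and guards, and one further *output guard*. Its coefficients do not depend on $T$. Every clock must occur in some test.

### B. From Clocks to Caches

Given a clock system, we create three kinds of cache:

- a *comparator* of size two for each test;
- a *relay* of size one for each of the two literals of each test;
- a *valve* of size one for each guard, including the output guard.

We define $X(t)-X(0)$ to be the time in $[0,t]$ during which the valve of $X$ lacks the item that is its color.

Table II lists the streams, in terms of a small rational $\kappa\in(0,1]$. Each stream has its own cacheless source, visits the listed caches in order, and ends at a common server. All links are lossless and have unit weight.

**TABLE II. Streams**

| Type | One for each | Item | Caches visited | Rate |
|---|---|---|---|---|
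| $b$-probe | test $L$ | $b$ | comparator, relay of $L>0$ | $1$ |
| $a$-probe | test $L$ | $a$ | comparator, relay of $L<0$ | $1$ |
| flush | comparator or relay | $c$ | that cache | $1/2$ |
| term | term of a guard | $c$ | relays of its literals, valve of the guard | $1$ |
| readout | pair $X,L$ with $\sigma_X>0$ | color of $X$ | valve of $X$, comparator of $L$ | $\kappa\sigma_X$ |
| drift | test with $\gamma\ne0$ | $a$ if $\gamma>0$, else $b$ | comparator | $\kappa\lvert\gamma\rvert$ |

We call these streams *regular*. Each test also has $\lfloor\kappa|L(0)|\rfloor$ *one-shot* streams of rate 1. They request $a$ if $L(0)>0$, and $b$ otherwise. Each visits a private cache of size one and then the comparator. Only its first request reaches the comparator.

**Lemma 2:** Given a clock system and rationals $\varepsilon,\delta\in(0,1)$, one can compute $\kappa$ and $T_0$ with the following property. For every integer $T\ge T_0$ and every counting policy, there is an event $\mathcal E$ of probability at least $1-\delta$ on which all clocks obey their guards from time $T$.

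*Proof:* A request that reaches a cache $k$ hops from the server adds $\alpha+(1-\alpha)k\in[1,k]$ to the potential there. At a comparator, a probe therefore adds $2-\alpha$ and any other request adds 1.

*Step 1: constants.* Let $H$ bound the number of hops on a path. Let $\rho$ bound the total rate of the regular streams for all $\kappa\le1$, and put $\Gamma=2H\rho+1$.

Give each request an independent uniform number in $[0,1]$ for each cache on its path. A full cache admits the item when this number is at most $y_{vi}$. Call the request *$\zeta$-lucky* if all its numbers are at most $\zeta$.

The *word* of a term is a sequence of streams. For each literal $L>0$ of the term, it lists the $a$-probe of $L$, the flush of the comparator of $L$, and the $b$-probe of $L$. For a literal $L<0$, the two probes are interchanged. The word ends with the term's own stream.

A slot $[k,k+1)$, with $k$ an integer, is a *$\zeta$-burst* for the term if its regular requests spell exactly this word and are all $\zeta$-lucky. These events are independent across slots. Their probabilities have a computable lower bound $\pi(\zeta)>0$ that is valid for all terms and all $\kappa\le1$. Put

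$$\zeta_1=\frac1{7\Gamma},\qquad \zeta_{k+1}=\min\Big\{\zeta_k,\frac{\varepsilon\pi(\zeta_k)}{24\Gamma}\Big\}\quad(k=1,2).\tag{6}$$

Choose $N$ with $(1-\pi(\zeta_3))^N\le\varepsilon/20$, and divide time into blocks of $N$ slots. A block is *good* for a term if it contains a $\zeta_3$-burst for that term and no readout request.

None of these constants depends on $\kappa$ or $T$. Now choose $\kappa$ so small that a block contains a readout request with probability at most $\varepsilon/20$, and that $\kappa|L(0)|\le T$ for every test. This choice is independent of $T$, since $L(0)/T$ is fixed. Each block is then bad for a given term with probability at most $\varepsilon/10$.

Finally, put $\zeta_0=\min\{\zeta_1,\kappa\sigma_{\min}/(4\Gamma)\}$, where $\sigma_{\min}$ is the least positive coefficient $\sigma_X$ in any test.

*Step 2: the event $\mathcal E$.* We require that every one-shot stream has issued a request before time $T$, and that the following hold for all $u\ge T$.

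(E1) By time $u$, each regular stream has issued between $0.9$ and $1.1$ times its expected number of requests.

(E2) At the comparator of each test, $|Q_a(u)-Q_b(u)-\kappa L(u)|<\kappa u^{0.55}$.

(E3) Every subinterval of $[0,u]$ of length $\ell\ge u^{0.55}/4$ contains a $\zeta_0$-lucky request of each regular stream. For $k=1,2$ and each term, it also contains at least $\pi(\zeta_k)\ell/2$ slots that are $\zeta_k$-bursts.

(E4) For each term, at most $\varepsilon u/(8N)$ of the blocks in $[0,u]$ are bad.

Consider (E2). A readout request reaches the comparator exactly when the valve lacks its item. The number of such requests thus has compensator $\kappa\sigma_X(X(u)-X(0))$. The two probes cancel in mean, the drift stream contributes $\kappa\gamma u$, and the one-shot streams contribute $\kappa L(0)$ up to an error of 1.

So $Q_a-Q_b-\kappa L$ is within 1 of a compensated jump process $M$, with jumps of size at most 2 and jump rate at most $\rho$. Bernstein's inequality for such martingales gives

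$$\Pr\Big[\sup_{s\le u}|M(s)|\ge x\Big]\le2\exp\Big(-\frac{x^2}{8\rho u+2x}\Big).$$

Chernoff bounds apply to (E1), (E3) and (E4), with a union bound over integer endpoints for (E3). Hence, for integers $k\ge T$, the probability of a violation with $u\in[k,k+1]$ is at most $c_1k^2\exp(-c_2k^{0.1})$. The constants $c_1,c_2>0$ are computable and do not depend on $T$ or the policy. The one-shot condition fails with probability at most $Te^{-T}$ per test.

Summing over $k\ge T$ gives $\Pr[\mathcal E]\ge1-\delta$ for all $T$ beyond a computable $T_0$. We also take $T_0$ large enough that $T^{0.55}\le\varepsilon T$ and $12N\le\varepsilon T$.

The remaining argument is deterministic on $\mathcal E$. At times $u\ge T$, we have these facts:

- All potentials at comparators, relays and valves are at most $\Gamma u$. An item of potential $Q$ therefore has admission probability at least $Q/(3\Gamma u)$.
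- At a comparator, $0.45u\le Q_c\le0.55u$ and $Q_a,Q_b\ge0.9u$.
- Every item at a comparator, and item $c$ at a relay, has admission probability at least $\zeta_1$. The color of a clock has admission probability at least $\zeta_0$ at its valve.
- If $L>0$ is firmly true, then $Q_a>Q_b>Q_c$ at its comparator. If it is firmly false, then $Q_b>Q_a>Q_c$.

*Step 3: proof of (5b).* Suppose the guard is off during $[s,t]$. We may assume $t-s>t^{0.55}$. Apply (E3) to three consecutive intervals of length $t^{0.55}/4$ starting at $s$.

Take any term and one of its firmly false literals, which by symmetry we write as $L>0$. In the first interval, a lucky $b$-probe leaves $b$ in the comparator. Since $b$ has the largest potential there, it stays until time $t$. No further probe reaches the relay of $L>0$.

In the second interval, a lucky flush leaves $c$ in this relay, and it also stays. From then on, the term's requests do not reach the valve. This happens for all terms of the guard at once.

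In the third interval, a lucky readout leaves the clock's color in the valve. Nothing displaces it before time $t$, which proves (5b).

*Step 4: proof of (5a).* Suppose all literals of some term are firmly true during $[s,t]$. We may assume $t-s>\varepsilon t$.

Consider a $\zeta_1$-burst for this term inside $[s,t]$, and one of its literals, say $L>0$. After the $a$-probe, the comparator holds $a$. After the flush, it holds exactly $\{a,c\}$, because $Q_a>Q_b$. The $b$-probe therefore reaches the relay.

By (E3), the relay's potential for $b$ is at least $\pi(\zeta_1)\varepsilon t/8$ at time $s+\varepsilon t/4$. From then until $t$, its admission probability is at least $\zeta_2$. Each later $\zeta_2$-burst thus leaves every relay of the term without $c$ when the burst's final request is issued. That request reaches the valve.

By (E3) again, the valve's potential for $c$ is at least $\pi(\zeta_2)\varepsilon t/8$ at time $s+\varepsilon t/2$. Each later $\zeta_3$-burst therefore leaves $c$ in the valve, and only a readout request can remove it.

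Consequently, whenever two consecutive blocks in $[s+\varepsilon t/2,t]$ are good, the clock runs throughout the second. By (E4), the time in $[s,t]$ during which it does not run is at most

$$\frac{\varepsilon t}2+2N\cdot\frac{\varepsilon t}{8N}+3N\le\varepsilon t.\qquad\square$$

We now add the lossy link. Let $o$ be the valve of the output guard. The *main stream* requests $a$ at rate $\Lambda$. It passes from a new source through $o$ to a second server. Its last link drops requests with probability $1-\eta$ and never drops data. Let $Z(t)$ be the time in $[0,t]$ during which $o$ lacks $a$.

Cache $o$ is the last cache on every path through it, and term requests are answered whatever it holds. The main stream therefore affects no other cache, and Lemma 2 remains valid.

**Lemma 3:** Given also a rational $\Lambda>0$, one can compute $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$ and every counting policy. Almost surely on $\mathcal E$, the function $Z$ obeys the output guard from some finite time.

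*Proof:* Decide in advance whether each main request would survive the lossy link. Surviving requests form a Poisson process of rate $\Lambda\eta$. Only they can bring $a$ into $o$, and each adds 1 to $Q_{oa}$. They take the place of readout requests in the proof of Lemma 2.

The potentials at $o$ are eventually at most $(\Gamma+2\Lambda)u$. Recompute $\zeta_3$ and $N$ with $\Gamma+2\Lambda$ in place of $\Gamma$ in the last step of (6), and put $\eta_0=\min\{1/2,\varepsilon/(20\Lambda N)\}$. A good block now means one with a $\zeta_3$-burst and no surviving request. Almost surely (E4) holds for all large $u$, and Step 4 gives (5a).

For (5b), the admission probability of $a$ at $o$ is eventually at least $\zeta'=\Lambda\eta/(4\Gamma+8\Lambda)$. By the Borel–Cantelli lemma, for all large $u$, every subinterval of $[0,u]$ of length $u^{0.55}/4$ contains a surviving $\zeta'$-lucky request. Step 3 then applies. □

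### C. An Oscillator

Let $\theta>0$ be a small rational, and put $\varepsilon=\theta^2$ and $h_*=T/\varepsilon$. From here on, all constants in $O(\cdot)$ are absolute. Take clocks $A$ and $B$, of colors $a$ and $b$ respectively, both starting at zero. Write

$$p=2A-t-\theta h_*/2,\qquad q=2B-t-h_*.\tag{7}$$

The guard of $A$ is $p-2q>0$, and the guard of $B$ is $p>0$. These guards make $(p,q)$ spiral outward. Define two terms:

$$\mathrm{Even}=(p>0)\wedge(p-\theta q>0),\qquad \mathrm{Odd}=(p<0)\wedge(p-\theta q<0).$$

The three tests used here have the form (4).

**Lemma 4:** Let $\theta$ be below a suitable absolute constant, and let $T^{0.55}\le\varepsilon T$. Suppose $A$ and $B$ obey their guards from time $T$. Then there are times $T=t_0<t_1<\cdots$ and numbers $h_n$, with $h_0=(1+O(\theta))h_*$, such that

$$h_{n+1}=(3+O(\theta))h_n,\qquad t_{n+1}-t_n=(4+O(\theta))h_n,\qquad t_n\le3h_n.\tag{8}$$

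Call $[t_n,t_{n+1}]$ *round $n$*. For even $n$:

(i) both literals of Even are firmly true on the round, except on initial and final intervals of length $O(\theta h_n)$;

(ii) the round splits into two intervals, on each of which a fixed literal of Odd is firmly false.

For odd $n$, the same holds with Even and Odd interchanged.

*Proof:* We maintain the conditions

$$q(t_n)=-(-1)^nh_n,\qquad |p(t_n)-\theta q(t_n)/2|\le3\varepsilon h_n,\qquad t_n\le3h_n.$$

They hold at $n=0$, with $h_0=-q(T)$, because $A(T),B(T)\in[0,T]$ and $T=\varepsilon h_*$.

Put $h=h_n$ and $\mu=8\varepsilon h$. On $[t_n,t_n+5h]$ we have $t^{0.55}\le\varepsilon t\le\mu$. Both $p$ and $q$ are 1-Lipschitz. By (5), on any subinterval of length $\ell$:

- if $p-2q\ge\mu$ throughout, then $p$ rises by at least $\ell-2\mu$;
- if $p-2q\le-\mu$ throughout, then $p$ falls by at least $\ell-2\mu$;
- $q$ rises or falls in the same way if $p\ge\mu$ or $p\le-\mu$ throughout.

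These facts are invariant under $(p,q)\mapsto(-p,-q)$, so we may assume that $n$ is even. Measure time $u$ from $t_n$. Then $q(0)=-h$ and $|p(0)|\le\theta h$.

Let $u_1$ be the first time at which $p-2q=\mu$, capped at $3h$. The Lipschitz bound gives $u_1\ge h/2$. On $[0,u_1]$ we have $p\ge p(0)+u-2\mu$, so $p>\mu$ on $[2\theta h,u_1]$.

Let $u_2$ be the first time after $u_1$ at which $p=\mu$, capped at $5h$. Then

$$q=u-h+O(\theta h)\quad\text{on }[0,u_2].\tag{9}$$

It follows that $p-2q=2h-u+O(\theta h)$ on $[0,u_1]$, and hence $u_1=2h+O(\theta h)$.

On $[u_1,u_2]$, the bound $p\le u+\theta h$ gives $p-2q\le2h-u+O(\theta h)$. This is at most $-\mu$ once $u$ exceeds $2h+O(\theta h)$. Therefore

$$p=\min\{u,4h-u\}+O(\theta h)\quad\text{on }[0,u_2],\tag{10}$$

and $u_2=4h+O(\theta h)$.

The function $p-\theta q/2$ is positive at $u_1$. It is negative at $u_2$, since $\mu=8\theta^2h$. End the round at its first zero between these times, and let $h_{n+1}$ be the value of $q$ there. At that moment $p=O(\theta h)$. So (9) and (10) give (8), the conditions for $n+1$, and (i).

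For (ii), on $[0,h/2]$ we have

$$p-\theta q\ge p(0)+u-2\mu-\theta(u-h)\ge\theta h/2-3\varepsilon h-2\mu\ge\mu.$$

On the rest of the round, $p\ge\mu$. □

### D. Running a Counter Program

Fix a program (3), and set $m_0(n)=0$ and $\Delta_0=0$. Put $K=1.21$ and $g=h_*/10$.

We add two banks of clocks, $X_0,\dots,X_d$ and $Y_0,\dots,Y_d$. Their initial values are $X_j(0)=gK^{m_j(0)}$ and $Y_j(0)=0$. Give $Y_0,X_1,\dots,X_d$ color $a$, and give $X_0,Y_1,\dots,Y_d$ color $b$.

Even rounds read bank $X$ and write bank $Y$, and odd rounds do the reverse. When bank $X$ is read, $X_j/X_0$ will be close to $K^{m_j(n)}$.

For $z\in\{0,1\}^d$, let $P_z(X)$ be the conjunction, over $1\le j\le d$, of $X_j-1.1X_0>0$ if $z_j=1$ and of $X_j-1.1X_0<0$ if $z_j=0$. Define $P_z(Y)$ in the same way. For $0\le j\le d$, the guards have one term for each $z$:

$$\text{guard of }Y_j:\quad \mathrm{Even}\wedge P_z(X)\wedge\big(2K^{\Delta_j(z)}X_j-Y_j>0\big),\tag{11a}$$

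$$\text{guard of }X_j:\quad \mathrm{Odd}\wedge P_z(Y)\wedge\big(2K^{\Delta_j(z)}Y_j-X_j>0\big).\tag{11b}$$

The output guard has the two terms

$$\mathrm{Even}\wedge(X_1-1.1X_0>0),\qquad \mathrm{Odd}\wedge(Y_1-1.1Y_0>0).\tag{12}$$

Each new test compares two clocks of opposite colors, as (4) requires.

**Lemma 5:** Under the assumptions of Lemma 4, let $T$ also exceed a suitable absolute constant, and suppose all clocks obey their guards from time $T$. Then all literals of $P_{z(n)}$, applied to the bank read in round $n$, are firmly true throughout that round.

*Proof:* For small $\theta$, (8) gives $0.9\cdot2.9^nh_*\le h_n\le2\cdot3.1^nh_*$. Put

$$x_j(n)=2^ngK^{m_j(n)},\qquad r_n=(8h_n)^{0.55},\qquad e_n=10\varepsilon+\sum_{k<n}\frac{7r_k}{2^kg}.$$

In round $n$ we have $t^{0.55}\le r_n$. Since $3.1^{0.55}<2$, the infinite sum is $O(h_*^{-0.45})$. For small $\theta$ and large $T$, it follows that $e_n\le0.01$ and $r_n\le x_0(n)/700$ for all $n$.

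We prove by induction that, for even $n$ and all $j$,

$$|X_j(t_n)-x_j(n)|\le e_nx_j(n),\qquad Y_j(t_n)\le X_j(t_n),\tag{13}$$

and that the same holds for odd $n$ with the banks interchanged. At $n=0$, each clock has advanced by at most $T=10\varepsilon g$, so (13) holds. For the inductive step, we may assume by symmetry that $n$ is even.

By Lemma 4(ii) and (5b), each $X_j$ advances by at most $2r_n$ during the round. It thus stays between $0.99x_j(n)$ and $1.02x_j(n)$. For $j\ge1$, the test $X_j-1.1X_0$ is then at most $-0.06x_0(n)$ if $m_j(n)=0$, and at least $0.06x_0(n)$ otherwise. This proves the lemma's assertion for round $n$. It also shows that each term of (11a) with $z\ne z(n)$ has a literal that is firmly false throughout the round.

Let $y=2K^{\Delta_j(z(n))}X_j(t_n)$. Then $Y_j(t_n)\le y$ and

$$y\le1.01\cdot2^{n+1}gK^{n+2}\le h_n.$$

During the round, the last test of the term for $z(n)$ lies between $y-Y_j(t)$ and $y+5r_n-Y_j(t)$.

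If $Y_j(t_{n+1})\le y-r_n$, its literal is firmly true throughout the round. Lemma 4(i) and (5a) then make $Y_j$ advance by at least $3h_n>y$, which is impossible. If $Y_j$ ever reaches $y+6r_n$, its guard is off for the rest of the round. Hence

$$y-r_n\le Y_j(t_{n+1})\le y+7r_n.$$

Since $|y-x_j(n+1)|\le e_nx_j(n+1)$, this gives the first part of (13) for $n+1$. The second part follows from $2/K>1.6$, because

$$X_j(t_{n+1})\le X_j(t_n)+2r_n\le1.6X_j(t_n)-r_n\le Y_j(t_{n+1}).\qquad\square$$

## IV. Throughput Analysis

**Theorem 1:** Given a counter program and a rational $\delta\in(0,1/2)$, one can compute a simple network with the following property. Under each counting policy, with probability at least $1-\delta$, there are times $0<t_1<t_2<\cdots$ with $2\le t_{n+1}/t_n\le5$ such that, as $n\to\infty$,

$$D_n\ge1-o(1)\ \text{ if }z_1(n)=0,\qquad D_n\le\delta+o(1)\ \text{ if }z_1(n)=1.\tag{14}$$

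Here $D_n$ is the fraction of the requests issued in $(t_n,t_{n+1}]$ that are satisfied.

*Proof:* Take $\theta$ to be a sufficiently small absolute rational multiple of $\delta$. Apply Lemma 2 to the clock system of Sections III-C and III-D, with $T$ large enough for Lemma 5.

Let $\lambda_0$ be the total rate of the regular and one-shot streams. Add the main stream with $\Lambda=3\lambda_0/\delta$ and a positive rational $\eta\le\min\{\eta_0,\delta/3\}$. Storing $a$ permanently at $o$ satisfies every request, so the network is simple.

Work on $\mathcal E$, and take the times from Lemma 4. For $n\ge1$, (8) gives $1.2h_n\le t_n\le3h_n$, and hence $2\le t_{n+1}/t_n\le5$. By Lemma 3, $Z$ almost surely obeys guard (12) in all sufficiently late rounds. For these rounds, Lemmas 4 and 5 give two cases.

- If $z_1(n)=0$, the guard is off on both intervals of Lemma 4(ii). So $Z$ advances by at most $2t_{n+1}^{0.55}$.
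- If $z_1(n)=1$, the guard is on during the interval of Lemma 4(i). So $Z$ advances by at least $(1-O(\theta))(t_{n+1}-t_n)\ge(1-\delta/3)(t_{n+1}-t_n)$.

A request fails exactly when it is a main request that finds $o$ without $a$ and does not survive. By the martingale strong law, the number of failures up to time $t$ is almost surely $\Lambda(1-\eta)Z(t)+o(t)$. The total number of requests is $(\Lambda+\lambda_0)t+o(t)$.

Each round with $n\ge1$ has length at least $t_{n+1}/2$. The fraction of failures is therefore $o(1)$ in the first case. In the second, it is at least $(1-\delta/3)^3-o(1)\ge1-\delta-o(1)$. □

**Theorem 2:** For every counting policy and every rational $\delta\in(0,1/2)$, PREDICT$(\delta)$ is undecidable. No randomized algorithm solves it with success probability at least $2/3$ on every instance.

*Proof:* It is undecidable whether a given two-counter machine halts when started with both counters at zero [5]. Represent such a machine by a counter program as follows. Use two counters for its registers, and one counter per instruction to indicate the current instruction. Let counter 1 be an additional flag that starts at 1 and is decremented upon halting. Apply Theorem 1 with $\delta/5$, and work on the event that it provides.

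If the machine halts, then $z_1(n)=0$ for all large $n$. By (14), only $o(t_{n+1})$ requests fail up to time $t_{n+1}$. Since $t_{n+1}\le5t$ for $t\in[t_n,t_{n+1}]$, we get $\mathrm{DSR}(t)\to1$. Thus (2a) holds.

If the machine does not halt, then $z_1(n)=1$ for all $n$. At most a fraction $\delta/5+o(1)$ of the requests up to $t_{n+1}$ are satisfied. The same bound on $t_{n+1}/t$ gives (2b).

An algorithm for PREDICT$(\delta)$ would therefore decide halting. A randomized algorithm could be made deterministic by enumerating its finite computations until one answer has total probability above $1/2$. □

In particular, no simulation with a computable stopping rule is reliable on all simple networks.

**Theorem 3:** For every rational $\delta\in(0,1/2)$ there is a simple network on which, under each counting policy and with probability at least $1-\delta$,

$$\liminf_{t\to\infty}\mathrm{DSR}(t)\le\delta\qquad\text{and}\qquad\limsup_{t\to\infty}\mathrm{DSR}(t)\ge1-\delta.$$

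*Proof:* Choose $k$ with $2^{-k}\le\delta/2$. Take a program with $2k$ cyclically ordered instructions whose output alternates between $k$ zeros and $k$ ones. Apply Theorem 1 with $\delta/2$. At the end of each run of $k$ equal outputs, the requests issued before that run form a fraction at most $2^{-k}+o(1)$ of all requests so far. Both bounds now follow from (14). □

## V. Related Work

The model, the potentials and the DSR metric come from [1], which builds on [2]. Much of the analysis of cache networks aims at computable approximations to a steady state [6], [7]. Ioannidis and Yeh [2] showed that path replication with LRU, LFU or FIFO can be arbitrarily far from optimal. Rosensweig, Menasché and Kurose [8] showed that the steady state of a cache network can depend on its initial contents. These are the closest negative results on cache networks that we know, and neither rules out computing the long-run performance. For processor caches, hardness results [9] and logic gates built from cache states [10] are known, but there a program generates the accesses. Our requests are memoryless and their rates are constant.

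The closest work in method concerns undecidable stability. Gamarnik [11] reduced counter machines to constrained homogeneous walks, which have the form (3). Gamarnik and Katz [12] proved that stability is undecidable for priority queueing networks with deterministic arrival and service times. Baeumer and Kresin [13] recently proved undecidability of stationarity for signed ReLU Hawkes processes, by transferring a computation from a fluid model to the stochastic system. Stochastic reaction networks can compute with small total error probability [14], and deterministic replicator dynamics is Turing complete [15]. These results do not apply directly to caches, whose update rules are fixed and offer no exact increment or zero test.

Several ingredients of our proof have precedents. Computing with piecewise-constant speeds, and encoding counters as exponents of clock values, are familiar from hybrid systems [16], [17]. Cycles of geometrically growing length driven by cumulative scores go back to Shapley's example for fictitious play [18]. Our contribution is to realize guarded clocks with the replacement rule itself, and to make the computation tolerate both uncertain speeds and Poisson noise from an empty start. To our knowledge, Theorem 2 is the first undecidability result for a cache replacement policy under independent requests.

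## VI. Conclusion and Future Work

### A. Conclusion

With arbitrary fixed routes and instantaneous delivery, the long-run throughput of the potential-based algorithm need not exist and cannot be approximated by any algorithm. The same is true of perfect LFU with mandatory admission. By contrast, an optimal static placement can be found by finite search, and the limits under LRU, FIFO and random replacement are computable.

These are worst-case results. Our networks are very large, their rates are exactly tuned, and their lossy link drops most requests. They do not contradict the behavior observed in [1].

### B. Future Work

Three questions remain open. First, our paths need not be shortest paths, and we do not know whether destination-based forwarding makes the throughput computable. Second, the comparators rely on exact relations between rates, so prediction might be possible after a small random perturbation of the demand. Third, our proof does not cover the variant of LFU that admits an item only when its count exceeds that of the item to be evicted.

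## References

[1] W. Chu, Z. Yu, J. C. S. Lui, and Y. Lin, "Jointly optimizing throughput and content delivery cost over lossy cache networks," *IEEE Trans. Commun.*, vol. 69, no. 6, 2021.

[2] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *Proc. ACM SIGMETRICS*, 2016.

[3] G. Paschos, G. Iosifidis, and G. Caire, "Cache optimization models and algorithms," arXiv:1912.12339.

[4] L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker, "Web caching and Zipf-like distributions: Evidence and implications," in *Proc. IEEE INFOCOM*, 1999.

[5] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[6] E. J. Rosensweig, J. Kurose, and D. Towsley, "Approximate models for general cache networks," in *Proc. IEEE INFOCOM*, 2010.

[7] M. Garetto, E. Leonardi, and V. Martina, "A unified approach to the performance analysis of caching systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 1, no. 3, 2016.

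[8] E. J. Rosensweig, D. S. Menasché, and J. Kurose, "On the steady-state of cache networks," in *Proc. IEEE INFOCOM*, 2013.

[9] D. Monniaux and V. Touzeau, "On the complexity of cache analysis for different replacement policies," *J. ACM*, vol. 66, no. 6, 2019.

[10] D. Evtyushkin *et al.*, "Computing with time: Microarchitectural weird machines," in *Proc. ACM ASPLOS*, 2021.

[11] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, pp. 272–293, 2002.

[12] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, no. 5, pp. 2008–2037, 2009.

[13] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

[14] D. Soloveichik, M. Cook, E. Winfree, and J. Bruck, "Computation with finite stochastic chemical reaction networks," *Natural Comput.*, vol. 7, no. 4, 2008.

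[15] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[16] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theor. Comput. Sci.*, vol. 138, no. 1, 1995.

[17] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's decidable about hybrid automata?" *J. Comput. Syst. Sci.*, vol. 57, no. 1, 1998.

[18] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*. Princeton Univ. Press, 1964.
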